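# Path-Length of Hindsight Microgrid Dispatch with Self-Discharging Storage: A Square-Root Lower Bound That Is Tight for Two Units

Claude

*Autonomous unpublished manuscript*

**Abstract**—Dynamic-regret guarantees for microgrid dispatch depend on the path-length $P_x$ of the hindsight optimum, which is often treated as independent of the number of steps $T$. This paper bounds $P_x$ in terms of the total variation $V$ of the input data, for one day divided into $T$ steps, a linear network model, and constant prices. For any two distinct positive self-discharge rates, we construct a three-bus feeder whose worst-case path-length is $\Omega(\sqrt{TV})$ for $1\le V\le T$. In particular, uniformly Lipschitz net loads can force $\Omega(\sqrt T)$ pulses of constant height in the unique optimal dispatch. We prove a matching bound $O(\sqrt{T(1+V)})$ for two storage units on any linear network. For almost all self-discharge rates, this bound also holds for any number of units on a radial network with line limits but no voltage limits. If all units share one rate, some optimal dispatch has path-length $O(1+V)$ on every linear network. Hence the condition $P_x=o(T^{1-2\chi})$ required by Huang et al. holds for all two-unit systems with bounded $V$ exactly when $\chi<1/4$.

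## Nomenclature

| Symbol | Meaning |
|---|---|
| $s,r$ / $t$ | Indices of storage units / time steps |
| $a_s$ / $\rho_s$ | Self-discharge rate per day / retention per step |
| $x_t$ / $u_t$ | Power decisions / net charging rates |
| $E_t$ | State of charge (SoC) |
| $\lambda_t$ | Opportunity costs of stored energy |
| $P_x$ / $V$ | Total variation of the decisions / input data |

## I. Introduction

Online dispatch of a microgrid is judged against the best schedule in hindsight. The guarantees weaken as that schedule moves more, and its movement is measured by the path-length $P_x$. Huang et al. [1] state a dynamic regret of $O(T^{1/2+\chi}\sqrt{1+P_x})$, with $0<\chi<1/2$, for microgrids with generalized energy storage. Their Remark 2 observes that $P_x$ is usually assumed independent of $T$ and is difficult to estimate. It notes that the bound is sublinear only if $P_x=o(T^{1-2\chi})$, and proposes checking this on hindsight results. Since their formulation is intended for any time resolution, we ask whether the condition survives as the resolution is refined.

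One line of earlier work improves the dependence of regret on $P_x$. The optimal dependence is $\sqrt{T(1+P_x)}$ [2], and it is attainable with time-varying constraints [3]. These results take $P_x$ as given. Recent work on storage with self-discharge avoids it by competing with a class of policies [4].

A second line studies the regularity of optimal solutions. Without storage, linear-programming sensitivity [5] gives $P_x=O(V)$. Strongly convex control problems have Lipschitz solutions under a constraint qualification [6]. Separated continuous linear programs, which model storage without self-discharge, have solutions with finitely many pieces when the data are piecewise analytic [7], [8]. Two features of the model in [1] lie outside these results:

1. **Linear costs with time coupling.** There is no curvature to smooth the dispatch, and the sensitivity constant of the full linear program depends on $T$.
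2. **Unit-specific self-discharge.** Batteries and flexible loads lose energy at different rates, so their opportunity costs drift relative to each other.

**Table I. Regularity of the optimal dispatch**

| Reference | Storage | Cost | Conclusion |
|---|---|---|---|
| [5] | None | Linear | $P_x=O(V)$ |
| [6] | Linear dynamics | Strongly convex | Lipschitz, for regular data |
| [7], [8] | No self-discharge | Linear | Finitely many pieces, for piecewise analytic data |
| [1] | Any rates | Convex | $P_x$ assumed small or measured |
| This paper | One common rate | Linear | $P_x=O(1+V)$ |
| This paper | Two units, distinct positive rates | Linear | Worst case $\Theta(\sqrt{TV})$, $1\le V\le T$ |

For linear network models with constant prices, our contributions are the following.

1. **Lower Bound:** Two batteries and one voltage limit turn a Lipschitz net load into $\Omega(\sqrt T)$ power pulses. Any difference between two positive self-discharge rates suffices.
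2. **Horizon-Free Bound:** With a common rate, $P_x=O(1+V)$. The constant does not depend on the horizon, the rate, or the capacities.
3. **Matching Upper Bound:** The square-root order cannot be exceeded with two units. For almost all rates, it also cannot be exceeded on radial networks with only line and device limits.

Section II gives the model, and Section III states the bounds. Section IV describes the three-bus example, and Section V concludes. The main proofs are in the Appendix.

## II. Problem Formulation and Preliminaries

### A. Hindsight Economic Dispatch

We study the oracle dispatch of [1] with a linear power-flow model, constant prices, and constant SoC bounds:

$$
\begin{aligned}
\min\ &\sum_{t=1}^T c\cdot x_t\\
\text{s.t. }&Ax_t\le b_t,\qquad u_t=Bx_t,\\
&E_{s,t}=\rho_sE_{s,t-1}+u_{s,t},\qquad \rho_s=1-a_s/T,\\
&T\underline E_s\le E_{s,t}\le T\overline E_s,\qquad s=1,\dots,n.
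\end{aligned}\tag{1}
$$

The vector $x_t\in\mathbb R^m$ collects the device powers. The rows of $A$ express power balance and the device, line, and voltage limits, and they include the normalization $\|x_t\|_\infty\le1$. Net loads enter through $b_t$, and efficiencies through $B$. A baseline consumption is a coordinate of $x_t$ fixed by $b_t$. As in [1], no complementarity constraint is imposed.

Energy is measured in power times one step, so the physical SoC is $E_t/T$. We assume $\underline E_s<\overline E_s$ and $0\le a_s<T$, and that (1) is feasible. The initial SoC is given and within bounds. The terminal SoC may be free or prescribed, for instance by $E_T=E_0$. A unit is *empty* or *full* when its SoC is at the lower or upper bound.

Define

$$
P_x=\sum_{t<T}\|x_{t+1}-x_t\|_1,\qquad V=\sum_{t<T}\|b_{t+1}-b_t\|_1.
$$

Including the physical SoC in $P_x$ would add only $O(1)$. The *system* is $(A,B,c,a,\underline E,\overline E)$. The letter $K$ denotes constants that depend only on the system and may change from line to line.

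### B. Elementary Exchanges

Let $M$ be the matrix formed by the rows of $A$ and $B$. An *exchange* is a vector $g$ with $\|g\|_1=1$ such that $Mg$ has minimal support among the nonzero vectors in the range of $M$. There are finitely many exchanges. Write

$$
\hat g_s=(Bg)_s,\qquad c_g=c\cdot g,
$$

and let $\omega>0$ be the smallest nonzero $|M_ig|$ over all rows and exchanges. We say that $g$ *moves* unit $s$ if $\hat g_s\ne0$.

We use Rockafellar's conformal decomposition [9]. Every $z\in\mathbb R^m$ is a sum of at most $m$ *terms* $\mu g$, where $\mu>0$, $g$ is an exchange, and each nonzero $M_ig$ has the sign of $M_iz$. We call $\mu$ the *size* of the term.

Fix such a decomposition of each transition $x_{t+1}-x_t$. Since $M$ contains the identity rows, all the sizes sum to $P_x$. A term is *forced* if $\mu\omega\le\|b_{t+1}-b_t\|_1$, and *free* otherwise. The forced terms have total size at most $mV/\omega$.

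The next lemma adapts the proximity argument of [5] to storage.

**Lemma 1.** *A free term $\mu g$ of transition $t$ has the following properties.*

1. *For small $\epsilon>0$, $A(x_t+\epsilon g)\le b_t$ and $A(x_{t+1}-\epsilon g)\le b_{t+1}$.*
2. *If unit $s$ is empty at step $t$, then $\hat g_s\ge0$. If it is full, then $\hat g_s\le0$.*
3. *$(x_{t+1}-x_t)\cdot g\ge\mu/m$.*

*Proof.* If $A_ig>0$, then $A_ix_t\le A_ix_{t+1}-\mu\omega<b_{i,t}$. If $A_ig<0$, then likewise $A_ix_{t+1}<b_{i,t+1}$. This proves the first property.

If $E_{s,t}$ equals its lower bound $e$, then $u_{s,t}\le(1-\rho_s)e\le u_{s,t+1}$, so conformality gives $\hat g_s\ge0$. The upper bound is symmetric.

Finally, conformality on the identity rows gives $(x_{t+1}-x_t)\cdot g\ge\mu\|g\|_2^2\ge\mu/m$. ∎

### C. Pairwise Systems

A system is *pairwise* if every exchange moves at most two units. Every system with $n\le2$ is pairwise.

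**Lemma 2.** *A radial network constrained only by power balance, line limits, and device bounds is pairwise, for any efficiencies.*

*Proof.* Up to signs and repetitions, $Mg$ lists the device powers, line flows, total imbalance, and charging rates. These lists form the kernel of a matrix with one balance row for each bus and each unit. Every column has at most two nonzero entries, and a charging-rate column has one.

A minimal dependent set of columns that meets $h$ rows has at most $h+1$ columns. By minimality it connects those rows, which requires at least $h-1$ two-entry columns. It therefore contains at most two charging-rate columns. ∎

Consider a pairwise system with distinct rates. Call $g$ *reversible* if $c_g\ne0$ and $g$ moves two units $s,r$ with positive rates. Its *critical prices* are the nonzero numbers

$$
\lambda_s^*=\frac{a_r}{a_r-a_s}\frac{c_g}{\hat g_s},\qquad
\lambda_r^*=\frac{a_s}{a_s-a_r}\frac{c_g}{\hat g_r}.\tag{2}
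$$

They satisfy

$$
a_s\lambda_s^*\hat g_s+a_r\lambda_r^*\hat g_r=0.\tag{3}
$$

The rates are *generic* if they are distinct and no unit has the same critical price with two different partners. For fixed $A,B,c$, genericity fails only on the zero sets of finitely many nonzero polynomials in $a$. For $n=2$, any two distinct rates are generic.

## III. Bounds on the Hindsight Path-Length

### A. Motivation

Part of a free term can be moved one step earlier, which smooths the dispatch. With a common self-discharge rate, this can be done without changing any later SoC. With different rates, the shift leaves a residue.

The residue can reward concentration. Suppose that energy must pass from a fast-leaking unit to a slow-leaking one, at a cost per unit transferred. An early transfer saves energy, while a late transfer saves money. Mixing early and late transfers is strictly worse than making a single transfer at an intermediate time. Energy collected slowly is then released in one step.

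### B. Lower Bound

**Theorem 1 (Square-Root Growth).** *Fix $a_1>a_2>0$ and positive storage capacities. There are a three-bus feeder with linearized DistFlow constraints and constant prices, and a number $T_0$, with the following property. For all $T\ge T_0$ and $1\le v\le T$, some net-load profile changes by at most $v/T$ per step and has a unique optimal dispatch, with*

$$
P_x\ge\tfrac18\sqrt{Tv}.
$$

*Here $V\le Kv$. The statement holds with or without the constraint $E_T=E_0$.*

*Proof.* See Section IV and Appendix A. ∎

### C. Upper Bounds

**Theorem 2 (Common Self-Discharge).** *If all $a_s$ are equal, some optimal solution of (1) has $P_x\le K(1+V)$, where $K$ depends only on $A,B,c$.*

*Proof.* See Appendix B. ∎

**Theorem 3 (Matching Bound).** *If the system is pairwise and its rates are generic, some optimal solution of (1) has*

$$
P_x\le K\sqrt{T(1+V)}.
$$

*If, in addition, no exchange is reversible, the bound improves to $K(1+V)$.*

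*Proof.* See Appendix C. ∎

**Remark 1 (Two Units).** These theorems settle the two-unit case for $1\le V\le T$. If $a_1a_2(a_1-a_2)=0$, the path-length is $O(V)$ on every network. Otherwise, its worst-case order is exactly $\sqrt{TV}$.

**Remark 2 (Consequences for [1]).** Let $V$ be bounded. Theorem 1 shows that $P_x=o(T^{1-2\chi})$ can fail for every $\chi\ge1/4$. For the systems in Theorem 3, the condition holds for every $\chi<1/4$.

On our example, the regret bound stated in [1] has order $T^{3/4+\chi}$. Even the optimal dependence on $P_x$ from [2], [3] gives only $T^{3/4}$. The example also applies to the tracking objective of [1] when the SoC reference is exact and the opportunity-cost shift is zero, because the minimizer is then unchanged.

### D. Extensions and Limitations

*1) Tariffs:* The upper bounds extend to a fixed tariff with finitely many price changes. Fix the optimal SoC at those changes and apply the proofs between them. Some restriction on prices is necessary: a price oscillating slightly around a fuel cost can switch a generator at every step, even without storage.

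*2) Scope:* Theorem 1 is a worst-case statement, and its load profile depends on $T$. It limits guarantees expressed through the path-length of the exact optimum. It is not a lower bound on regret, and nearly optimal schedules may move less. Theorem 3 does not cover general voltage-constrained systems with three or more units.

## IV. Case Study

### A. Setups

Let $k=\min\{1,(a_1-a_2)/(2a_2)\}$. Three buses lie on a path rooted at bus 1. The two lines have resistances $kR$ and $R$, for a small $R>0$, and all devices have unity power factor.

| Bus | Devices | Net load |
|---|---|---|
| 1 | Unit 1; grid import $p_t^{\rm in}\in[0,1]$ at price 1 | $-1-\xi_t$ |
| 2 | Unit 2 | $d_t$ |
| 3 | Diesel output $p_t\in[0,1]$ at cost 1 | $1$ |

The surplus $\xi_t$ and demand $d_t$ are nonnegative. Both units have efficiency 1, power limit 1, no operating cost, and lower SoC bound 0. They start empty.

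Write the line flows as $1+f_t$ and $1-p_t$. Both are nonnegative, so the voltage does not increase along the feeder. Set the lower limit on squared voltage $2R(1+k)$ below the root value. The network constraints become

$$
u_{1,t}=\xi_t+p_t^{\rm in}-f_t,\qquad
u_{2,t}=f_t+p_t-d_t,\qquad kf_t\le p_t.\tag{4}
$$

Thus any additional flow on the first line requires voltage support from the diesel generator.

### B. Net Load and Optimal Dispatch

Put $L=\lceil\sqrt{5T/v}\,\rceil$. Divide the day into cycles of $2L+1$ steps, each indexed by $j=-L,\dots,L$. Append any remaining steps to the last cycle, where then $j\le3L$.

Let $\phi_j=\max\{0,\min\{|j|,L-|j|\}\}$. Set $\xi_j=\xi^*\phi_j$ for $j<0$ and $d_j=d^*\phi_j$ for $j>0$. Both are zero elsewhere. Choose $\xi^*$ and $d^*$ so that

$$
\sum_{j<0}\rho_1^{-j}\xi_j=\frac12,\qquad
\sum_{j>0}\rho_2^{-j}d_j=\frac{1+k}{2}.\tag{5}
$$

Appendix A shows that the unique optimum is

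$$
p^{\rm in}_j=0,\qquad p_j=kf_j,\qquad
f_j=\begin{cases}1/2,&j=0,\\0,&j\ne0.\end{cases}\tag{6}
$$

Unit 1 collects the surplus and passes it to unit 2 in one step. Unit 2 then serves the demand. For $v=1$, the net load deviates from a constant by only $O(T^{-1/2})$, yet every pulse has height $1/2$.

### C. Variants

*1) Smoother loads:* The optimality proof does not use the triangular shape of $\phi$. Smooth bumps of width $L\asymp T^{q/(q+1)}$ have $q$ uniformly bounded derivatives in physical time and give $P_x=\Omega(T^{1/(q+1)})$. No finite order of smoothness therefore restores a uniform bound.

*2) A single bus:* Place both units on one isolated bus, with baseline terms $\xi_t$ and $-d_t$ in their SoC equations. Let charging unit 2 cost 1 per unit, and replace $(1+k)/2$ by $1/2$ in (5). The same pulses result, as shown in Appendix A. This variant has no lines, so it is also an instance of the second-order cone model in [1].

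## V. Conclusion

For linear networks with constant prices and inputs of bounded variation, a horizon-independent path-length is justified when all storage units share a self-discharge rate. It can fail for any two distinct positive rates. With two units, the worst-case growth is then exactly of order $\sqrt T$. Whether this order remains an upper bound for three or more units under voltage limits is left open.

## Appendix

### A. Proof of the Lower Bound

Since $3\le L\le\sqrt{5T}+1$, all estimates below are uniform in $v$. Take $T$ large enough that $\rho_1^L\ge1/2$, $T\overline E_s\ge1$, and $T\ge2L+1$.

**Feasibility and path-length.** We have $\sum_{j=1}^L\phi_j=\lfloor L^2/4\rfloor\ge L^2/5$. By (5),

$$
\xi^*,d^*\le5/L^2\le v/T.
$$

At most one net load changes in each step, so the required Lipschitz bound holds.

Under (6), all power limits hold, and (5) keeps both SoCs in $[0,1]$. Both units are empty at the end of each cycle. In each cycle, each unit's power varies by at least 1 in total. Since $2L+1\le8\sqrt{T/v}$,

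$$
P_x\ge2\Big\lfloor\frac{T}{2L+1}\Big\rfloor\ge\frac{T}{2L+1}\ge\frac18\sqrt{Tv}.
$$

**Unique optimality.** We use exponentially growing opportunity costs, as is standard for a leaking store [10]. Let $\alpha_s=-\ln\rho_s$, and in each cycle set

$$
\lambda_{1,j}=k\,\frac{\alpha_2e^{\alpha_1j}}{\alpha_1-\alpha_2},\qquad
\lambda_{2,j}=\frac{k}{1+k}\,\frac{\alpha_1e^{\alpha_2j}}{\alpha_1-\alpha_2}.\tag{7}
$$

As $T\to\infty$, uniformly for $|j|\le3L$,

$$
\lambda_{1,j}\to\frac{ka_2}{a_1-a_2}\le\frac12,\qquad
\frac{\lambda_{2,j}}{\lambda_{1,j}}\to\frac{a_1}{(1+k)a_2}>1.
$$

Hence $\lambda_{1,j}<\min\{1,\lambda_{2,j}\}$ for large $T$. Define

$$
\Gamma_j=1-\frac{\alpha_1e^{\alpha_2j}-\alpha_2e^{\alpha_1j}}{\alpha_1-\alpha_2}.
$$

This function vanishes at $j=0$, and its derivative has the sign of $j$. Thus $\Gamma_j>0$ for $j\ne0$.

Let $\pi_{s,t}=\lambda_{s,t}-\rho_s\lambda_{s,t+1}$, with $\lambda_{T+1}=0$. It is positive at cycle ends and zero elsewhere. Since the units start empty, every feasible dispatch satisfies $\sum_t\lambda_t\cdot u_t=\sum_t\pi_t\cdot E_t$. Substituting (4) gives the identity

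$$
\begin{aligned}
\sum_t(p_t+p_t^{\rm in})={}&\sum_t(\lambda_{2,t}d_t-\lambda_{1,t}\xi_t)+\sum_t\pi_t\cdot E_t\\
&+\sum_t\Big[(1-\lambda_{1,t})p_t^{\rm in}+(\lambda_{2,t}-\lambda_{1,t})\Big(\frac{p_t}{k}-f_t\Big)+\Gamma_tp_t\Big].
\end{aligned}\tag{8}
$$

The first sum on the right is independent of the dispatch. All remaining summands are nonnegative, and all vanish under (6). Therefore (6) is optimal, and every optimum makes these summands vanish.

This forces $p^{\rm in}=0$, $p=kf$, $f_j=0$ for $j\ne0$, and empty units at cycle ends. The energy balance of unit 1 then gives $f_0=1/2$ in each cycle. This proves Theorem 1. ∎

For the single-bus variant, let $f_t$ be the transfer and $p_t\ge\max\{f_t,0\}$ the charging power of unit 2. Then $u_{1,t}=\xi_t-f_t$ and $u_{2,t}=f_t-d_t$. Delete the factors $k$ and $k/(1+k)$ in (7). Identity (8) holds without the import terms and with $p_t$ in place of $p_t/k$, so the same conclusion follows.

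### B. Proof of the Bound for a Common Rate

Let $\rho$ be the common retention. Among optimal dispatches, choose one minimizing $\sum_t\rho^{-t}\|x_t\|_2^2$. For a free term $\mu g$ of transition $t$, replace

$$
(x_t,x_{t+1})\quad\text{by}\quad(x_t+\epsilon g,\ x_{t+1}-\epsilon\rho g).
$$

The only SoC that changes is $E_t$, which moves by $\epsilon Bg$. By Lemma 1, the new dispatch is feasible for small $\epsilon>0$ and has a smaller secondary objective. Its cost must therefore be larger, so $(1-\rho)c_g>0$.

There are finitely many exchanges, so every free term has $c_g\ge1/K$. Moreover,

$$
\sum_{\rm free}\mu c_g=c\cdot(x_T-x_1)-\sum_{\rm forced}\mu c_g
\le2\|c\|_1+\|c\|_\infty\,mV/\omega.
$$

Adding the sizes of the forced terms proves Theorem 2. ∎

### C. Proof of the Matching Upper Bound

We may assume $\max_sa_s>0$, by Theorem 2. We may also assume that $T$ exceeds any required system constant, because $P_x\le2mT$.

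Add $\frac\tau2\sum_t\|x_t\|_2^2$ to the objective. We bound the path-length of the minimizer for all sufficiently small $\tau>0$, with constants independent of $\tau$. A limit point as $\tau\to0$ then proves the theorem.

**Step 1: Optimality conditions.** The constraints are linear, so multipliers $\lambda_t$ for the SoC equations exist. Each $x_t$ maximizes

$$
\lambda_t\cdot Bx-c\cdot x-\tfrac\tau2\|x\|_2^2\quad\text{over }Ax\le b_t.
$$

For $t<T$, the quantity $\pi_{s,t}=\lambda_{s,t}-\rho_s\lambda_{s,t+1}$ is positive only if unit $s$ is empty, and negative only if it is full.

For a free term of transition $t$, Lemma 1 gives

$$
\lambda_t\cdot Bg\le c_g+\tau x_t\cdot g,\qquad
\lambda_{t+1}\cdot Bg\ge c_g+\tau x_{t+1}\cdot g,\qquad
\pi_{s,t}\hat g_s\ge0.
$$

Consequently,

$$
\sum_s\rho_sq_s\le c_g+\tau x_t\cdot g,\qquad
\sum_sq_s\ge c_g+\tau x_{t+1}\cdot g\tag{9}
$$

holds for each of the two choices $q_s=\lambda_{s,t+1}\hat g_s$ and $q_s=\lambda_{s,t}\hat g_s/\rho_s$.

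Use the first choice, and put $S=\sum_sq_s$ and $H=\sum_sa_sq_s$. By (9) and Lemma 1,

$$
H\ge T\tau\mu/m>0,\qquad |S-c_g|\le H/T+\tau.
$$

Fix $\epsilon=1/(4\max_sa_s)$. Call a free term *tiny* if $\mu\le2m/(\epsilon T)$. The tiny terms have total size at most $2m^2/\epsilon$. For $T\ge2/\epsilon$, every other free term satisfies

$$
H>0,\qquad |S-c_g|\le\epsilon H.\tag{10}
$$

**Step 2: A bounded potential.** Choose weights $\kappa_s\ge1$ increasing so quickly with $a_s$ that, for every exchange,

$$
\kappa_s|\hat g_s|\ge2\kappa_r|\hat g_r|\quad\text{whenever }a_s>a_r\text{ and }\hat g_s\ne0.
$$

For a large system constant $N$, define

$$
\psi_s(\lambda)=\operatorname{sgn}(a_s\lambda)\,\operatorname{median}\{\kappa_s/N,\ |a_s\lambda|,\ N\kappa_s\}.
$$

Choose $\delta>0$ so that any two distinct numbers among zero and the critical prices differ by more than $3\delta$. Take $N$ large enough that $\psi_s(\lambda)=a_s\lambda$ within $\delta$ of each critical price of unit $s$.

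For a term of transition $t$, put $\Psi=\sum_s\psi_s(\lambda_{s,t+1})\hat g_s$. We claim that each free term satisfying (10) has one of two properties:

- **(a)** $\Psi\ge1/K$.
- **(b)** Its exchange is reversible, $|\lambda_{i,t+1}-\lambda_i^*|\le\delta$ for both moved units, and $\Psi=H>0$.

Since $H>0$, the exchange moves a unit with a positive rate. If it moves only one such unit, then $\Psi\ge\omega/N$. Otherwise it moves $s,r$ with $a_s>a_r>0$, and

$$
(a_s-a_r)q_s=H-a_rS,\qquad(a_s-a_r)q_r=a_sS-H.\tag{11}
$$

*Case 1: $|c_g|\le\epsilon H$.* Then $a_s|S|\le H/2$. By (11), $q_s>0>q_r$ and $|q_r|\le2H/(a_s-a_r)$. With $\beta=\min\{1,(a_s-a_r)/(2a_r)\}$, we obtain

$$
a_sq_s=H+a_r|q_r|\ge(1+\beta)a_r|q_r|.
$$

The median is monotone and homogeneous. The choice of weights therefore gives $\psi_s\hat g_s\ge(1+\beta)|\psi_r\hat g_r|$. Hence $\Psi\ge\beta\omega/N$, which is (a).

*Case 2: $|c_g|>\epsilon H$.* The exchange is reversible, and $H\le\|c\|_\infty/\epsilon$. Equations (2), (10), and (11) give

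$$
|\lambda_{i,t+1}-\lambda_i^*|\le K_1H\qquad(i=s,r),
$$

with $K_1$ independent of $N$. If $H\le\delta/K_1$, property (b) holds.

Otherwise, note that both multipliers are bounded independently of $N$. For large $N$, the upper truncation in $\psi$ is inactive and $|\Psi-H|\le\delta/(2K_1)$. Thus $\Psi\ge\delta/(2K_1)$, which is (a). This proves the claim.

Call the non-tiny free terms with property (b) *critical*, and all other terms *ordinary*.

**Step 3: Ordinary terms.** The SoC changes by at most $K$ per step, so passing between empty and full takes at least $T/K$ steps. Hence the day splits into at most $K$ intervals on each of which $\pi_{s,t}$ has one weak sign.

The function $\psi_s$ is bounded and nondecreasing, and $|\psi_s(\lambda/\rho_s)-\psi_s(\lambda)|\le K/T$. On an interval where $\pi_{s,t}\ge0$, it follows that

$$
\psi_s(\lambda_{s,t+1})\le\psi_s(\lambda_{s,t})+K/T.
$$

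This bounded sequence has bounded total increase, and therefore bounded total variation. The case $\pi_{s,t}\le0$ is symmetric. Thus

$$
\sum_{t<T}|\psi_s(\lambda_{s,t+1})-\psi_s(\lambda_{s,t})|\le K.\tag{12}
$$

Summation by parts now gives

$$
\sum_{\text{all terms}}\mu\Psi=\sum_{t<T}\sum_s\psi_s(\lambda_{s,t+1})(u_{s,t+1}-u_{s,t})\le K.
$$

Forced and tiny terms contribute at least $-K(1+V)$. Critical terms contribute a nonnegative amount, and every remaining term contributes at least $\mu/K$. The total size $W$ of ordinary terms therefore satisfies

$$
W\le K(1+V).\tag{13}
$$

If no exchange is reversible, there are no critical terms, and the proof is complete.

**Step 4: Each reversal requires both units to reach a bound.** List the critical terms that move unit $s$ in time order. Whenever their critical price changes, $\psi_s$ changes by at least $a_s\delta$. By (12), this happens at most $K$ times.

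Cut the day at these changes, for all units. This produces at most $K$ segments. Within a segment, the critical terms of a unit have one critical price and, by genericity, one partner. Fix a segment and such a pair $\{s,r\}$. No other critical term in the segment moves either unit.

Call a critical term of this pair *opening* if $c_g>0$, and *closing* if $c_g<0$. By (2), the two kinds move $u_s$ in opposite directions. By conformality, they cannot occur in the same transition.

Subtract $\rho_r$ times the second inequality in (9) from the first. After multiplication by $T$,

$$
(a_r-a_s)q_s\le a_rc_g+2T\tau.
$$

Put $z_{i,t}=\lambda_{i,t}/\lambda_i^*$. The two choices of $q$ in (9), together with (2), give

$$
a_rc_g(z_{s,t+1}-1)\le2T\tau,\qquad
a_rc_g(z_{s,t}/\rho_s-1)\le2T\tau.\tag{14}
$$

The same inequalities hold with $s$ and $r$ interchanged.

A *reversal* is a closing transition $t$ followed by an opening transition $t'$, with no critical term of the pair between them. Both retentions are below 1. For sufficiently small $\tau$, (14) therefore gives, for $i=s,r$,

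$$
z_{i,t'}\le\rho_i(1+KT\tau)<1-KT\tau\le z_{i,t+1}.
$$

If $\pi_{i,j}/\lambda_i^*\le0$ for all $t<j<t'$, then $z_{i,j}$ stays positive and is nondecreasing from step $t+1$ to step $t'$. This contradicts the last display. Hence each unit has a step $j_i\in(t,t')$ with $\pi_{i,j_i}/\lambda_i^*>0$.

Let $e_i$ be the lower SoC bound if $\lambda_i^*>0$, and the upper bound otherwise. We have shown that $E_{i,j_i}=e_i$.

**Step 5: Critical terms.** Define

$$
D_{i,j}=a_i\lambda_i^*(E_{i,j}-e_i)\ge0,\qquad
y_{i,j}=D_{i,j}-\rho_iD_{i,j-1}=a_i\lambda_i^*\big(u_{i,j}-(1-\rho_i)e_i\big).
$$

Then $|y_{i,j}|\le K$. By (3), critical terms leave $y_s+y_r$ unchanged.

Cut the segment immediately after the closing transition of each reversal. In each resulting block, all opening terms precede all closing terms. Each critical term changes $y_s$ by at least $\mu/K$, in a direction determined by its kind. If the ordinary terms in a block have total size $w$, its critical terms for this pair therefore have total size at most

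$$
K\big(\max_j|y_{s,j}|+w\big),\tag{15}
$$

where the maximum is over the steps of the block. For the first block, this is at most $K(1+w)$.

Consider any later block. It has $\ell$ transitions and starts at step $t+1$, where $(t,t')$ is a reversal. Since $D_{i,j_i}=0$, we have $y_{i,j_i}\le0\le y_{i,j_i+1}$. Only ordinary terms change $y_i$ between steps $t+1$ and $t'$. Consequently,

$$
|y_{i,j}|\le Kw\quad(t<j\le t'),\qquad D_{i,t'}\le K\ell w.
$$

Only ordinary terms change $y_s+y_r$, so $|y_{s,j}+y_{r,j}|\le Kw$ throughout the block. For $j>t'$ in the block, it follows that

$$
D_{s,j}+D_{r,j}\le D_{s,j-1}+D_{r,j-1}+Kw.
$$

Both summands are nonnegative, so each remains at most $K\ell w$. The definition of $y_s$ then gives $|y_{s,j}|\le K\ell w$ for these steps as well. Hence

$$
\max_j|y_{s,j}|\le K\min\{1,\ell w\}\le K\sqrt{\ell w}.
$$

The block lengths sum to at most $T$, and their ordinary sizes sum to at most $W$. Summing (15) by the Cauchy–Schwarz inequality, and then over the boundedly many segments and pairs, yields

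$$
P_x\le K\big(1+W+\sqrt{TW}\big).
$$

For $V\le T$, the theorem follows from (13). For $V>T$, it follows from $P_x\le2mT$. ∎

## References

[1] K. Huang, L. Cheng, N. Qi, D. W. Gao, A. Mujeeb, and Q. Guo, "Grid-aware real-time dispatch of microgrid with generalized energy storage: A prediction-free online optimization approach," arXiv:2407.03716.

[2] L. Zhang, S. Lu, and Z.-H. Zhou, "Adaptive online learning in dynamic environments," in *Proc. NeurIPS*, 2018.

[3] S. Supantha and A. Sinha, "Universal dynamic regret and constraint violation bounds for constrained online convex optimization," arXiv:2510.01867.

[4] K. Asgari and M. J. Neely, "Optimal regret for online storage control via cumulative policies," arXiv:2609.21262.

[5] W. Cook, A. M. H. Gerards, A. Schrijver, and É. Tardos, "Sensitivity theorems in integer linear programming," *Math. Program.*, vol. 34, 1986.

[6] W. W. Hager, "Lipschitz continuity for constrained processes," *SIAM J. Control Optim.*, vol. 17, 1979.

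[7] M. C. Pullan, "Forms of optimal solutions for separated continuous linear programs," *SIAM J. Control Optim.*, vol. 33, 1995.

[8] G. Weiss, "A simplex based algorithm to solve separated continuous linear programs," *Math. Program.*, vol. 115, 2008.

[9] R. T. Rockafellar, "The elementary vectors of a subspace of $R^N$," in *Combinatorial Mathematics and Its Applications*. Univ. North Carolina Press, 1969.

[10] L. Flatley, R. S. MacKay, and M. Waterson, "Optimal strategies for operating energy storage in an arbitrage market," arXiv:1412.0829.
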